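# Sound damping and the breakup of cluster modes in three-dimensional random distance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Laplacian with couplings $e^{-|x-y|/\xi}$ between Poisson points of unit density in three dimensions, in the limit $\xi\to0$, on tori of side at least $e^{1/\xi^2}$. We treat eigenvalues $e^{-r/\xi}$ with $r$ in a compact interval above the percolation radius. We prove that sound waves have a Lorentzian line with internal friction $\pi\xi\theta'(r)/\theta(r)$, where $\theta$ is the percolation probability. We then prove that, for most clusters that join the infinite cluster, strong-disorder renormalization gives the right eigenvalue but the wrong eigenvector: the cluster mode is shared among a diverging number of eigenvectors. Consequently a positive fraction of all eigenvectors is not concentrated on any bounded number of clusters. We do not prove that these eigenvectors are extended at fixed $\xi$.

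---

Euclidean random matrices [1] with exponentially decaying entries model both vibrations and hopping in amorphous media. Amir, Oreg and Imry [2] analyzed them at low density with a renormalization group (RG) that repeatedly contracts the stiffest spring. They obtained a spectrum close to $1/\lambda$ and eigenmodes that live on clusters, a fraction $1/n_c$ of the modes involving more than $n_c$ masses.

Read [3] had identified this RG with Kruskal's algorithm, and hence with percolation. He showed that it becomes exact at strong disorder for a fixed finite system, and he expected the fraction of extended modes in a large system to tend to zero. Later, Ref. [4] argued that sound propagates below the frequency set by the percolation threshold, and also estimated a vanishing fraction of delocalized modes.

Below that frequency the picture therefore contains two kinds of modes: many cluster modes and very few sound waves. They overlap in frequency. In this Letter we determine what each does to the other, in three dimensions and uniformly in large volumes.

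The clusters damp the sound at a rate proportional to its frequency. In the opposite direction, the sound waves couple distant clusters strongly enough to destroy the RG eigenvectors. Complete proofs are in the Supplementary Material (SM).

*Model and main results.-* Let $\mathcal X$ be a Poisson process of unit intensity on the three-dimensional torus of side $n$ and volume $V$. Put $N=|\mathcal X|$, $\beta=1/\xi$ and

$$Lf(x)=\sum_{y}c_{xy}\,(f(x)-f(y)),\qquad c_{xy}=e^{-\beta|x-y|}.$$

This is minus the matrix of Ref. [2], and low density means $\beta\to\infty$. Let $(\psi_j)$ be an orthonormal eigenbasis, with eigenvalues $\lambda_j$.

A $\rho$-cluster is a component of the graph joining points at distance at most $\rho$. Let $r_c$ be the percolation radius in $\mathbb R^3$, and $\theta(\rho)$ the density of the infinite cluster. Add to the process in $\mathbb R^3$ two points $x,y$ at distance $r$, join all pairs at distance less than $r$, and set

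$$a_m(r)=4\pi r^2\,\mathbb P(\text{the cluster of }x\text{ has }m\text{ points and that of }y\text{ is infinite}).$$

For $r>r_c$ one has $a_1>0$ and $\theta'=\sum_m ma_m$ (SM, Section 3).

Throughout we fix $r_c<r_1<r_2$ and assume $n\ge e^{\beta^2}$. There is no upper bound on $n$, so the thermodynamic limit may be taken first. Write $e_p(x)=e^{ip\cdot x}$ for $p\in(2\pi/n)\mathbb Z^3$.

**Theorem 1 (sound).** *There is a deterministic $\sigma=\sigma(\beta,n)=e^{-\beta r_c+o(\beta)}$ with the following property. Let $\beta\to\infty$, and let $p$ satisfy*

$$\sigma|p|^2=\theta(r)e^{-\beta r},$$

*where $r=r(\beta)\in[r_1,r_2]$ converges. Then the measure with masses $V^{-1}|\langle\psi_j,e_p\rangle|^2$ at the points $\beta(\lambda_je^{\beta r}-1)$ converges vaguely, in probability, to*

$$\frac{\theta'\,du}{(u-b)^2+(\pi\theta'/\theta)^2},\qquad b=\frac1\theta\sum_m a_m\,m\log m ,\tag{1}$$

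*with $\theta,\theta',a_m$ evaluated at the limit of $r$.*

Call a cluster *giant* if its diameter exceeds $n/100$. As $\rho$ grows, other clusters are joined to a giant one. Let $\mathcal C$ be the family of those joined at some level $\rho_C\in[r_1,r_2]$. They are disjoint, and

$$\mathbb E|\mathcal C|/V\to\int_{r_1}^{r_2}\sum_ma_m(r)\,dr>0 .$$

The RG assigns to $C\in\mathcal C$ the mode and eigenvalue

$$\phi_C=|C|^{-1/2}\,1_C,\qquad \lambda_C=e^{-\beta\rho_C}/|C| .$$

**Theorem 2 (breakup).** *For every $\epsilon>0$ there is $a>0$ such that, for every $K$, all sufficiently large $\beta$ and all $n\ge e^{\beta^2}$,*

$$\mathbb E\sum_{C\in\mathcal C}\ {\sum_j}'\,|\langle\psi_j,\phi_C\rangle|^2\ \ge\ (1-\epsilon)\,\mathbb E|\mathcal C| .\tag{2}$$

*The primed sum is restricted to those $j$ with*

$$|\lambda_j/\lambda_C-1|\le\beta^{-K}\quad\text{and}\quad|\langle\psi_j,\phi_C\rangle|\le\beta^{-a}.$$

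The unrestricted sum over $j$ equals one. So for most $C$ the RG eigenvalue is correct to every order in $\xi$, while the largest overlap of $\phi_C$ with an eigenvector tends to zero.

**Corollary 3.** *There are $a,c>0$ such that the following holds for every $K$, all sufficiently large $\beta$ and all $n\ge e^{\beta^2}$. In expectation, at least $cV$ eigenvectors have squared norm at least $c$ outside every union of $\beta^a$ balls of radius $\beta^K$.*

In particular, the law $1/n_c$ for the sizes of the eigenmodes fails in three dimensions.

*Derivation of the line shape.-* We eliminate all points outside a slightly supercritical cluster. This leaves an elastic network with a frequency-dependent mass density $\Theta(z)$. A cluster of $m$ points hanging on a spring $c$ contributes $mc/(c-mz)$ to it. Since $\log c$ is locally uniformly distributed, $\operatorname{Im}\Theta\approx\pi\xi\theta'$. A variance estimate, in the spirit of quantitative homogenization [5], shows that plane waves propagate with resolvent $1/(\sigma p^2-z\Theta)$ up to exponentially small errors. This gives Eq. (1).

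Damping by attached oscillators is a known mechanism [6], and $\Theta$ is an analogue of Zhikov's function in high-contrast homogenization [7]. Here the resonators are generated by the matrix itself, and the line is resolved on the scale of its own vanishing width.

*Breakup of the renormalization group modes.-* A cluster attached at $y$ keeps its mode only if the rest of the system responds weakly to a force at $y$. Suppose that this happens at a positive density of points. By inserting clusters and tuning them to resonance, we show that the Green function between such points has $\ell^1$ norm at most about $\beta$, in units of the wavelength.

On the other hand, sound travels freely for about $\beta$ wavelengths, and a spherical wave has much larger $\ell^1$ norm. The difficulty is that the first statement concerns an exponentially fine frequency resolution and the second a coarse one. We connect them by testing against an oscillating kernel. The spherical wave contributes $\log\beta$, while the change of resolution, which is nearly of low rank, contributes much less.

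The counting of resonances goes back to Levitov [8] and was made rigorous on trees by Aizenman and Warzel [9]. Lower bounds on the spread of eigenfunctions have been derived from frequency concentration at weak disorder [10] and from homogenization for acoustic operators [11]. Those bounds concern modes that are perturbed plane waves. The modes in Theorem 2 start on finitely many points.

*Physical implications.-* At frequency $\omega$, put $r=\xi\log(1/\omega^2)$. For $r\in[r_1,r_2]$, Theorem 1 gives the speed of sound and the internal friction to leading order:

$$v^2=\frac{\sigma}{\theta(r)},\qquad Q^{-1}=\pi\xi\,\frac{\theta'(r)}{\theta(r)} .$$

Over any fixed number of decades $r$ changes by $O(\xi)$. Thus $Q^{-1}$ is flat and $v$ drifts logarithmically. This resembles the attenuation plateau of glasses [12], although the present model is purely harmonic. Rayleigh damping, $Q^{-1}\propto\omega^3$, is obtained in high-density expansions [13]. Theorem 1 excludes it in the window considered here, but says nothing about $\omega\to0$ at fixed $\xi$.

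*Summary.-* In three dimensions and in the low-density limit, we have found the line shape of sound below the percolation frequency. We have also shown that the cluster modes attached to the infinite cluster break up. We have not treated other dimensions, the range $r\le r_c$, or the modes created when two finite clusters merge. Whether there is continuous spectrum at fixed $\xi$ is not decided here.

# Supplementary Material

## 1. Conventions and percolation estimates

Until Section 7 we assume $e^{\beta^2}\le n\le2e^{\beta^2}$. All estimates hold for large $\beta$, uniformly in $r\in[r_1,r_2]$. Put

$$\lambda=e^{-\beta r},\quad\sigma_c=e^{-\beta r_c},\quad\ell=(\sigma_c/\lambda)^{1/2},\quad w=\xi\log^2\beta,\quad r_\pm=r\pm w .$$

An edge is *strong* if its length is at most $r_-$, *critical* if it lies in $(r_-,r_+]$, and *weak* otherwise. We write $\mathcal E(f)=\langle f,Lf\rangle$ and $G(z)=(L-z)^{-1}$. The parameter $z$ is $\lambda(1+\xi u)$, with $u$ in a fixed compact subset of the upper half-plane. The Hilbert–Schmidt and trace norms are $\|\cdot\|_{2}$ and $\|\cdot\|_1$.

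We use the following shorthand.

- $P$ is any quantity bounded by a power of $\beta$, and $\mathrm{pl}$ any quantity bounded by a power of $\log\beta$.
- $\tau$ is any quantity smaller than every power of $\xi$, such as $e^{-\beta w}$.
- *Negligible* means $O(e^{-c\beta^3})$. Such terms absorb powers of $V$ and $e^\beta$, and are often dropped.
- An operator has *short range* if its entries are negligible beyond a distance $P$.
- $a\preceq b$ means $a\le e^{C\delta\beta}b$ with an absolute constant $C$. We fix $\delta>0$ so small that each such factor is below $\ell^{10^{-4}}$.

We use the Mecke formula and the Efron–Stein inequality, the latter with resampling of cubes of side about one. We also use two facts from Chapter 10 of Ref. [14].

- For $\rho<r_c$, cluster diameters have exponential tails.
- For $\rho>r_c$ and $\epsilon>0$, with probability tending to one as $s\to\infty$, the $\rho$-graph on a cube of side $s$ has a crossing component and no other component of diameter above $\epsilon s$.

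**Lemma 1.** *Let $\rho_0=r_c+\delta$. There are $c,C,w_0>0$ such that the following holds for all $\rho\ge\rho_0$ and each cube $Q$ of side $s$, with probability at least $1-Ce^{-cs/\rho}$. The $\rho$-graph on the doubled cube has a component that comes within $s/10$ of every point of $Q$ and meets every $(\rho+w_0)$-path in $Q$ of diameter at least $s/10$.*

*Proof.* This is the usual block argument. Call a block of side $b\rho$ good if the $\rho$-graph on the tripled block has a component with two properties. It contains a path of diameter at least $b\rho/2$ in each of the 27 blocks, and it meets every $(\rho+w_0)$-path of that diameter in the tripled block. These components intersect for neighboring good blocks.

Near any given $\rho$, a block is good with probability close to one. Indeed, first take $b$ large, and then $w_0$ so small that a pair at distance within $2w_0$ of $\rho$ is unlikely. For all large $\rho$ the same holds with one fixed $b$, since all subcubes of side $\rho/10$ are likely to be occupied. Compactness gives uniform constants.

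By domination by product measures [15] and the Peierls bound, with the stated probability all clusters of bad blocks have diameter below $s/100$. The good blocks near $Q$ that are not enclosed by such clusters are then connected, and every long path visits one of them. ∎

Apply the lemma at the scales $s,2s,4s,\dots$, for bounded $\rho\ge\rho_0$. Outside an event of probability $Ce^{-cs}$, we obtain:

**(L)** Within distance $2s$ of a given place, every $\rho$-cluster of diameter above $s$ is giant, and every $(\rho+w_0)$-path of diameter above $s$ meets a giant $\rho$-cluster.

This remains true when one or two points are added, since a long path has a long piece avoiding them. Hence $a_m$ has stretched exponential decay in $m$. The stated limit of $\mathbb E|\mathcal C|/V$ follows from the Mecke formula.

Let $\mathcal B_\rho$ be the set of points whose $\rho$-cluster has diameter above $\beta^4$. Define

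$$\mathcal A=\mathcal B_{\rho_0},\qquad\mathcal B=\mathcal B_{r_-},\qquad\mathcal D=\mathcal X\setminus\mathcal A,\qquad\alpha=\mathbb E|\mathcal A|/V\ge c .$$

An *island* is a component of the $r_+$-graph on $\mathcal X\setminus\mathcal B$.

Fix an even Schwartz function $\varphi\ge0$ of integral one, with $\hat\varphi\ge0$ supported in the unit ball. Let $\varphi_s$ be the periodization of $s^{-3}\varphi(\cdot/s)$. Let $\Omega$ be the event that:

1. Each unit cube has at most $\beta^3$ points. Each cube of side at least $\beta$ is occupied, and its number of points is at most twice its volume.
2. All $(r_c-\delta)$-clusters have diameter at most $\beta^4$.
3. The conclusion of Lemma 1 holds for cubes of side $\beta^4$ centered on a unit net, at the level $r_-$ and at all levels $\rho_j=\rho_0+j\xi\le4\beta$.
4. $|\alpha^{-1}\sum_{a\in\mathcal A}\varphi_s(x-a)-1|\le1/s$ for all $x$ and all dyadic $s\in[\beta^{25},\ell]$.

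The complement of $\Omega$ has negligible probability. For item 4, use Hoeffding's inequality and the fact that $\mathcal A$ has range of dependence $O(\beta^4)$. The random variables whose expectations we take are bounded by powers of $N$, $V$ and $e^\beta$, so $\Omega^c$ does not affect them. Deterministic estimates are made on $\Omega$.

On $\Omega$, at each listed level, $\mathcal B_\rho$ is a single giant cluster. Any two of its points are joined by a $\rho$-path within $O(\beta^4)$ of the segment between them. Every place is within $\beta^4$ of $\mathcal A$, and islands have diameter at most $\beta^4$.

## 2. Reduction to the cluster $\mathcal A$

Let $G_{\mathcal D}(z)$ be the resolvent of the $\mathcal D\times\mathcal D$ block of $L$, extended by zero. Let $H:\ell^2(\mathcal A)\to\ell^2(\mathcal X)$ be harmonic extension, which is a Markov kernel. Put

$$H_z=(1+zG_{\mathcal D}(z))H,\qquad L_0=H^*LH,\qquad\mathcal M=H^*H_z .$$

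The function $H_zf$ equals $f$ on $\mathcal A$ and solves $(L-z)H_zf=0$ on $\mathcal D$. Schur's formula gives

$$G_{\mathcal A}:=1_{\mathcal A}G(z)1_{\mathcal A}=(L_0-z\mathcal M)^{-1},\qquad G(z)=G_{\mathcal D}(z)+H_zG_{\mathcal A}H_z^{T}.\tag{3}$$

For an island $I$, let $L_I$ be the $I\times I$ block of the Laplacian with the weak edges deleted. Put

$$W=\lambda G_{\mathcal D}(-\lambda),\qquad W_0=\bigoplus_I\lambda(L_I+\lambda)^{-1},$$

with $W_0=0$ on $\mathcal B$. Finally, put

$$\mu=\lambda\ell^{1/11},\qquad\ell_\mu=(\sigma_c/\mu)^{1/2}=\ell^{21/22},\qquad R_\mu=\mu(L_0+\mu)^{-1}.$$

The operator $R_\mu$ is a symmetric Markov kernel on $\mathcal A$.

**Lemma 2.**

(a) *$G_{\mathcal D}(0)$ has short range. The operators $H$, $H_z$, $\mathcal M$, $\lambda G_{\mathcal D}(z)$ and $W$ have short range and norm at most $P$.*

(b) *The entries of $R_\mu$ are negligible beyond a distance $\preceq\ell_\mu$.*

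(c) $\|W-W_0\|\le\tau$.

*Proof.* We partition $\mathcal X$ into cells. If $x\in\mathcal A$, its cell is its $(r_c-\delta)$-cluster, and we put $\gamma(x)=\sigma_ce^{\beta\delta}$. Otherwise let $j$ be minimal with $x\in\mathcal B_{\rho_j}$. The cell of $x$ is then its $\rho_{j-1}$-cluster, and $\gamma(x)=e^{-\beta\rho_{j-1}}\ge e^{-4\beta^2}$.

Cells have diameter at most $\beta^4$, and every edge leaving the cell of $x$ has conductance at most $\gamma(x)$. Each $x\in\mathcal D$ is joined to $\mathcal A$, within distance $O(\beta^4)$, by edges of conductance at least $\gamma(x)/e$. Cauchy–Schwarz along these paths gives

$$\|\gamma^{1/2}f\|^2\le P\big(\mathcal E(f)+\sigma_ce^{\beta\delta}\|f1_{\mathcal A}\|^2\big).\tag{4}$$

Let $\vartheta(x)$ be $t$ times the distance from the cell of $x$ to a fixed point, where $t\le\beta^{-5}$. Conjugation by $e^\vartheta$ affects only edges between different cells. The Schur test therefore gives

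$$e^{\vartheta}Le^{-\vartheta}-L=\gamma^{1/2}B\gamma^{1/2},\qquad\|B\|\le Pt,\qquad\|B+B^*\|\le Pt^2 .$$

By Eq. (4), $\|\gamma^{1/2}G_{\mathcal D}(z')\gamma^{1/2}\|\le P$ for $z'=0,-\lambda,z$. If $t$ is a sufficiently negative power of $\beta$, a Neumann series shows that this bound survives the conjugation. So these resolvents have short range, and hence so does $H$. As $H$ is Markov, $\|H\|\le P$, and (a) follows.

For (b), take $t=e^{-\delta\beta}/\ell_\mu$. By Eq. (4) and the bound on $B+B^*$, conjugation lowers the real part of the form $\mathcal E(f)+\mu\|f1_{\mathcal A}\|^2$ by at most one half. Hence $R_\mu(a,a')\le Ce^{-t|a-a'|}$.

For (c), let $v=Wf$ with $\|f\|=1$. Then $\|v\|\le1$ and $\mathcal E(v)\le\lambda$. Since $\gamma\ge\lambda e^{\beta w}$ on $\mathcal B$, Eq. (4) gives $\|v1_{\mathcal B}\|\le\tau$. On an island,

$$(L_I+\lambda)v=\lambda f+C_I(v1_{\mathcal B})-L^{\rm weak}v,$$

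where $C_I$ lists the critical edges from $I$ to $\mathcal B$, and $\|L^{\rm weak}\|\le\tau\lambda$. By the maximum principle, $(L_I+\lambda)^{-1}C_I$ has nonnegative entries and row sums at most one. Its range is $O(\beta^4)$, so these operators together have norm at most $P$. This proves (c). ∎

## 3. Calculation of the dynamic mass

Define $\Theta(z)=V^{-1}\mathbb E\langle1,\mathcal M1\rangle$.

**Lemma 3.** *We have $\theta'=\sum_m ma_m$, and*

$$\Theta(z)=\theta(r)+\xi\Big(i\pi\theta'(r)-\sum_m a_m(r)\,m\log m\Big)+o(\xi).$$

*Proof.* We have $\langle1,\mathcal M1\rangle=N+z\langle1,G_{\mathcal D}(z)1\rangle$ and $\lambda G_{\mathcal D}(z)=W(1-(1+z/\lambda)W)^{-1}$. The last inverse, and its analogue for $W_0$, have norm $O(\beta)$. Lemma 2(c) gives

$$\Theta=\theta(r_-)+V^{-1}\mathbb E\sum_Ih_I+O(\tau),\qquad h_I=\langle1,L_I(L_I-z)^{-1}1\rangle .$$

Call an island *simple* if it is one strong cluster with exactly one incident critical edge, and this edge ends in $\mathcal B$. Any other island with $h_I\ne0$ has at least two incident critical edges.

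*Islands that are not simple.* We estimate the contribution per point, which is

$$|h_I|/|I|\le1+|z|/\operatorname{dist}(z,\operatorname{spec}L_I)\le C\beta .$$

Add a point at the origin. Let $s=\log^2\beta$, and let $U$ be the ball of radius $10s$. Outside probability $\tau$, this ball has at most $s^4$ points. By (L), again outside probability $\tau$, the island of the origin can be computed inside $U$, using $s$ in place of $\beta^4$ in the definition of $\mathcal B$.

The ball contains two critical edges with probability at most $w^2\,\mathrm{pl}$. It contains three with probability at most $w^3\,\mathrm{pl}$, because three edges form a forest or a nearly equilateral triangle. So three edges contribute $o(\xi)$. Two edges also contribute $o(\xi)$, unless $L_I$ has an eigenvalue within $\lambda\beta^{-1/2}$ of $\lambda$. We show that this remaining event has probability at most $w^2\beta^{-1/2}\,\mathrm{pl}$, which suffices.

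Dilate the configuration by $e^t$, with $0\le t\le\xi$. On configurations with at most $s^4$ points in $U$, the density of the law changes by a factor $1+o(1)$. As $t$ varies, the locally computed island passes through at most $\mathrm{pl}$ different graphs. Fix one of them, and a real normalized eigenvector $\psi$ with eigenvalue $E\le2\lambda$.

Summing the eigenvalue equation over a level set of $\psi$ shows that the current through any edge is at most $E\sum|\psi|$. The strong edges therefore carry energy at most $\mathrm{pl}\,E^2e^{\beta r_-}=\tau E$. The other edges are longer than $r_c$, so

$$dE/dt\le-\beta r_cE/2 .$$

Hence resonance occurs for a fraction at most $\beta^{-1/2}\mathrm{pl}$ of the values of $t$. Moreover, two critical edges can be present only if the undilated configuration has two edges with length within $2w$ of $r$. Averaging over $t$ gives the claimed probability.

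*Simple islands.* We may assume $m=|I|\le\mathrm{pl}$. Let the critical edge have conductance $c$ and endpoint $x\in I$. The vector $v=L_I(L_I-z)^{-1}1$ has norm at most $P$ and solves $(L_I-z)v=c\delta_x$. Summing over $I$ gives $c(v(x)-1)=zh_I$.

So the internal Laplacian of $I$ maps $v$ to a vector of norm at most $P\lambda$. Its spectral gap is at least $\lambda e^{\beta w}/m^2$, and thus $v$ is constant up to $\tau$. It follows that

$$h_I=\frac{mc}{c-mz}+O(\tau).$$

Let $\tilde a_m(\rho)\,d\rho$ be the density of simple islands of size $m$ whose critical edge has length in $d\rho$. The Mecke formula and (L) give $\sum_m|\tilde a_m(\rho)-a_m(r)|\le w\,\mathrm{pl}$. Indeed, moving one added point and the threshold by $w$ changes the local graph only if another nearby pair has length within $3w$ of $r$. With $c=e^{-\beta\rho}$,

$$\int_{r_-}^{r_+}\frac{mc\,d\rho}{c-mz}=m\big(w-\xi\log m+i\pi\xi+O(\xi^2)\big),\qquad\int_{r_-}^{r_+}\frac{mc\,d\rho}{|c-mz|}\le\xi\,\mathrm{pl}.$$

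The same counting shows that $\theta(r)-\theta(r_-)$ and $\theta(r_+)-\theta(r)$ both equal $w\sum ma_m(r)+O(w^2\mathrm{pl})$. It also shows that the $a_m$ are continuous. This identifies $\theta'$ and proves the lemma. ∎

The inequality $a_1>0$ follows by local modification: empty the ball of radius $r$ about $x$, and join $y$ to an infinite cluster outside it by a chain of points.

## 4. Propagation of plane waves

On $\ell^2(\mathcal A)$, let $A_s$ have kernel $\alpha^{-1}\varphi_s(a-a')$. Then

$$A_s=\frac1{\alpha V}\sum_{|q|\le1/s}\hat\varphi(sq)\,e_qe_q^*,\qquad0\le A_s\le2 .\tag{5}$$

Scales $s$ are rounded to dyadic values. Put $s_*=\ell^{199/200}$.

**Lemma 4.** *There is $\sigma$ with $\sigma_c\preceq\sigma\preceq\sigma_c$ such that, with $d_p=(\sigma p^2-z\Theta(z))^{-1}$ and $|p|\le1/s_*$,*

$$\mathbb E\|G_{\mathcal A}e_p-\alpha d_pe_p\|^2+\mathbb E\|G_{\mathcal A}(\mathcal M-\Theta/\alpha)e_p\|^2\le V\lambda^{-2}\ell^{-1/8}.\tag{6}$$

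*On $\Omega$,*

$$\|G(z)1_{\mathcal A}(1-A_{s_*})\|_2^2\le V\lambda^{-2}\ell^{-3-1/300}.\tag{7}$$

*The values of $\sigma$ for different $r\in[r_1,r_2]$ agree up to a factor $1+O(e^{-c\beta})$.*

*Proof. Step 1: smoothing.* Use item 4 of $\Omega$ and Jensen's inequality, and then join pairs of points of $\mathcal A$ by the paths of Section 1. This gives

$$\|(1-A_s)f\|^2\le e^{C\delta\beta}s^2\sigma_c^{-1}\langle f,L_0f\rangle+Cs^{-2}\|f\|^2 .\tag{8}$$

The rank of $A_s$ is $O(V/s^3)$. By the min–max principle, $L_0$ has $\preceq V(t/\sigma_c)^{3/2}$ eigenvalues below any $t\ge\lambda$. Applying Eq. (8) to the eigenvectors of $L_0$ and summing dyadically, we find that $T_s=\lambda(L_0+\lambda)^{-1}(1-A_s)$ satisfies

$$\|T_s\|\preceq s/\ell+1/s,\qquad\|T_s\|_2^2\preceq V\ell^{-3}(s/\ell+s^{-2}).\tag{9}$$

By Eq. (3),

$$G(z)1_{\mathcal A}=H_z\,[1+G_{\mathcal A}(z\mathcal M+\lambda)]\,(L_0+\lambda)^{-1},$$

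and the first two factors have norm at most $P$. So Eq. (9) also holds for $\lambda G(z)1_{\mathcal A}(1-A_s)$. This proves Eq. (7).

*Step 2: fluctuations.* For a fixed real function $f$ on the torus with $|f|\le2$, put

$$\mathcal I=\mu\langle f,(1-R_\mu)f\rangle=\min_v\big\{\mathcal E(v)+\mu\|(v-f)1_{\mathcal A}\|^2\big\}\le C\mu V .$$

The minimizer is $v=HR_\mu f$, so $|v|\le2$. For a unit cube $b$, let $o_b$ be the oscillation of $v$ over the points of $\mathcal A$ within a sufficiently large distance $P$ of $b$. Then $\sum_bo_b^2\preceq\mathcal E(v)/\sigma_c$.

Resample $b$, and suppose that the new configuration is also in $\Omega$. We build a competitor for it. On the new $(r_c-\delta)$-clusters meeting $b$, use the value of $v$ at a nearby point of $\mathcal A$. Elsewhere keep $v$.

Edges leaving these clusters have conductance $\preceq\sigma_c$. Since $H$ has short range, all nearby values of $v$ lie within $o_b$ of the chosen value. The set $\mathcal A$ changes at no more than $P$ points. Hence $(\mathcal I'-\mathcal I)_+\preceq\sigma_co_b^2+\mu$. As $o_b\le4$, the Efron–Stein inequality gives $\operatorname{Var}\mathcal I\preceq\sigma_c\mu V$.

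The same resampling changes $\langle e_q,e_p\rangle$ and $\langle e_q,\mathcal Me_p\rangle=\langle He_q,H_ze_p\rangle$ by at most $P$. Indeed, $H_ze_p$ is bounded by $P$, and its change solves a Dirichlet problem with data negligible away from $b$. So Lemma 2(a) applies, and likewise for $He_q$. By polarization,

$$\operatorname{Var}\langle e_q,R_\mu e_p\rangle\preceq V\ell_\mu^2,\qquad\operatorname{Var}\langle e_q,\mathcal Me_p\rangle+\operatorname{Var}\langle e_q,e_p\rangle\le PV .\tag{10}$$

For $q\ne p$ all three means vanish, by translation invariance.

Let $m_p=\mathbb E\langle e_p,R_\mu e_p\rangle/(\alpha V)$ and $v_p=R_\mu e_p-m_pe_p$. Estimate $A_sv_p$ by Eqs. (5) and (10), and $(1-A_s)R_\mu e_p$ by Eq. (8). Also $|(1-A_s)e_p|\le C(s|p|+1/s)$ pointwise. With $s=\ell_\mu^{4/5}$ we get

$$V^{-1}\mathbb E\|v_p\|^2\preceq\ell_\mu^2s^{-3}+s^2\ell_\mu^{-2}+s^{-2}\preceq\ell_\mu^{-2/5}.\tag{11}$$

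Next let $g_p=(\mathcal M-\Theta/\alpha)e_p$. Short range gives $|\mathbb E\langle e_p,g_p\rangle|\le P|p|V$, so

$$\mathbb E\|A_sg_p\|^2\le PV(s^{-3}+p^2).$$

Take $s=\ell^{1/2}$ and use Eq. (9) for $(1-A_s)g_p$. Then $\mathbb E\|\lambda G_{\mathcal A}g_p\|^2\preceq V/\ell$. This bounds the second term of Eq. (6).

*Step 3: the symbol.* The number $m_p$ is the characteristic function of the averaged displacement $Z$ of the kernel $R_\mu$. Lemma 2(b) gives $\mathbb E|Z|^4\preceq\ell_\mu^4$. Step 1 gives $\|R_\mu\|_2^2\preceq V\ell_\mu^{-3}$, so $\mathbb P(|Z|\le s)\preceq(s/\ell_\mu)^{3/2}$ for $s\ge1$, by Cauchy–Schwarz. Thus

$$\sigma:=\alpha\mu\,\mathbb E|Z|^2/6$$

satisfies the stated bounds. By cubic symmetry,

$$\mu(1-m_p)=\sigma p^2/\alpha+O(\mu p^4\,\mathbb E|Z|^4).$$

Put $\tilde e_p=R_\mu e_p$, so that $L_0\tilde e_p=\mu(1-m_p)e_p-\mu v_p$. Inserting the values of $\mu$ and $s_*$ and using Eq. (11), we obtain

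$$\mathbb E\|\tilde e_p-e_p\|^2+\lambda^{-2}\,\mathbb E\|L_0\tilde e_p-\alpha^{-1}\sigma p^2e_p\|^2\preceq V\ell^{-0.14}.\tag{12}$$

Therefore $(L_0-z\mathcal M)\tilde e_p=(\alpha d_p)^{-1}e_p-zg_p$, up to an error of mean square norm $\preceq V\lambda^2\ell^{-0.14}$. Apply $G_{\mathcal A}$ and use $\|G_{\mathcal A}\|,|d_p|\le C\beta/\lambda$. This proves Eq. (6).

Finally, let $|r-r'|\le\xi$ and $|p|\asymp1/\ell$. By Eq. (12), the symmetric operator $L_0$ has two nearly equal approximate eigenvectors, with approximate eigenvalues $\sigma(r)p^2/\alpha$ and $\sigma(r')p^2/\alpha$. Hence $\sigma(r')/\sigma(r)=1+O(\ell^{-c})$. Covering $[r_1,r_2]$ takes $O(\beta)$ such steps. ∎

**Proof of Theorem 1 for $n\le2e^{\beta^2}$.** Use $\sigma=\sigma(r_1)$. Pointwise, $e_p=He_p+O(P|p|)$. Insert this in Eq. (3), and use Eqs. (6) and (10) and the short range of $G_{\mathcal D}$. We obtain, in $L^1(\mathbb P)$,

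$$\frac1V\langle e_p,G(z)e_p\rangle=\frac{\Theta-1}z+\frac{\Theta^2}{\sigma p^2-z\Theta}+O(\tau/\lambda).$$

Multiply by $\lambda\xi$ and put $\sigma p^2=\theta\lambda$. By Lemma 3 the result tends to

$$\frac{\theta}{b-i\pi\theta'/\theta-u},$$

which is the Stieltjes transform of Eq. (1). The errors are uniform in $n$, $r$ and $p$. Since $\delta$ may be arbitrarily small, a diagonal argument gives $\sigma=e^{-\beta r_c+o(\beta)}$. ∎

From now on $\delta$ is again fixed, and

$$\kappa=\xi\lambda,\qquad z=\lambda+i\kappa,\qquad k=(\theta(r)\lambda/\sigma)^{1/2}.$$

For a cube $\Lambda$ of side $\beta/k$ or $2\beta/k$, define

$$\tilde G(z')=\lambda\,1_\Lambda H1_{\mathcal A}G(z')1_{\mathcal A}H^*1_\Lambda,\qquad Y=\sqrt{\lambda\kappa}\;G(z)1_{\mathcal A}H^*1_\Lambda .$$

**Lemma 5.**

(a) *We have $\mathbb E\|\tilde G(z)\|_2^2\le C\beta^4$. For $s=k|y-y'|\in[1,\beta^{0.9}]$,*

$$\tilde G(z)(y,y')=\frac{k^3}{4\pi\theta s}\big(e^{is}+O(\beta^{-0.1})\big)+\mathcal R(y,y'),\qquad\mathbb E\|\mathcal R\|_2^2\le1 .$$

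(b) *We have $\mathbb E\|Y\|_2^2\le C\beta^3$. Moreover $Y=Y_1+Y_2$, where*

$$\operatorname{rank}Y_1\le\beta^2\log^5\beta,\qquad\mathbb E\|Y_2\|_2^2\le C\beta^3/\log\beta .$$

*Proof.* By translation invariance, a factor $1_\Lambda$ multiplies mean square Hilbert–Schmidt norms by $|\Lambda|/V$. So by Eq. (7) we may insert $A_{s_*}$ before $H^*$, with exponentially small error.

(a) By Eqs. (5) and (6), we may then replace $G_{\mathcal A}A_{s_*}$ by the kernel

$$V^{-1}\sum_p\hat\varphi(s_*p)\,d_p\,e^{ip(a-a')} .$$

The mean square error per unit volume is $O(\lambda^{-2}s_*^{-3}\ell^{-1/8})$, which is exponentially small after multiplication by $\lambda^2|\Lambda|$.

This kernel is the periodized convolution of $\varphi_{s_*}$ with $e^{ik_z|x|}/(4\pi\sigma|x|)$, where $k_z^2=z\Theta/\sigma$. Lemma 3 gives $k_z=k(1+O(\xi))$ and $\operatorname{Im}k_z\ge c\xi k$. The kernel is bounded by $C/(\sigma(|x|+s_*))$, which gives the norm bound. As $ks_*$ is exponentially small, neither the convolution nor the factors $H$ affect the stated asymptotics.

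(b) The Schur test gives $\|HA_{s_*}H^*\|\le C$. So the terms of Eq. (5) with $p$ in a set $\mathcal P$ contribute to $Y$ a mean square norm of at most

$$\frac{C\lambda}V\sum_{p\in\mathcal P}\mathbb E\operatorname{Im}\langle e_p,G_{\mathcal A}e_p\rangle\,\frac{|\Lambda|}V\le\frac{C|\Lambda|}V\sum_{p\in\mathcal P}\frac{\xi}{(p^2/k^2-1)^2+\xi^2}+1 .$$

Here we used $\kappa\|G(z)f\|^2=\operatorname{Im}\langle f,G(z)f\rangle$ and Eq. (6). The full sum is $O(\beta^3)$. The part outside the shell $\big||p|/k-1\big|\le\xi\log\beta$ is $O(\beta^3/\log\beta)$.

Cover the shell by $O(\beta^2\log\beta)$ cubes of side $\xi k$, and take $\Lambda$ centered at the origin. In the cube with center $p_0$, replace $He_p(y)$ by $e^{ip_0y}$ times the Taylor polynomial of $e^{i(p-p_0)y}$ of degree $\lceil\log\beta\rceil$. The error is $\tau$, both on $\Lambda$ and in the Hilbert–Schmidt norm of $Y$. The resulting operator $Y_1$ has rank $O(\beta^2\log^4\beta)$. ∎

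## 5. Attaching a cluster

Let $E$ be uniform on $[\lambda,\lambda+\kappa]$ and independent of $\mathcal X$. In Sections 5 and 6, expectations include $E$. Put

$$\eta=\beta^{-10}\lambda k^3,\qquad\zeta=E+i\eta,\qquad J(y)=\lambda\|G(\zeta)\delta_y\| .$$

Let $U_y$ be the ball of radius $\beta^{C_0}$ about $y$. The constant $C_0$ is large compared with the exponents of the ranges in Lemma 2(a). Call $y\in\mathcal B$ *typical* if $\Omega$ holds and:

- **(T1)** No island meeting $U_y$ has an eigenvalue of $L_I$ within $\lambda\beta^{-C_1}$ of $E$.
- **(T2)** $J(a)\le\beta^{C_1}$ for all $a\in\mathcal A\cap U_y$.
- **(T3)** $\lambda|G(\zeta)(y,y)|\le e^{-\beta w/4}$.

For large $C_1$, the expected number of points of $\mathcal B$ that are not typical is $o(V)$. We check the three conditions.

For (T1), there are at most $\beta^{3C_0+1}$ eigenvalues to avoid.

For (T2), the average of $\operatorname{Im}G(\zeta)$ over $E$ is at most $C\operatorname{Im}G(z)$. Lemma 5(b) then gives

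$$\mathbb E\sum_{a\in\mathcal A}J(a)^2\le C\lambda k^3V/\eta=C\beta^{10}V .$$

For (T3), take a connected set of about $e^{\beta w/2}$ points of $\mathcal B$ containing $y$. It shows that $|f(y)|^2\le Ce^{-\beta w/2}(\|f\|^2+\mathcal E(f)/\lambda)$. Hence $\lambda G(-\lambda)(y,y)\le Ce^{-\beta w/2}$. By the spectral theorem, the average of $|G(\zeta)(y,y)|$ over $E$ is at most $C\beta^2G(-\lambda)(y,y)$.

**Lemma 6.** *Let $y$ be typical, let $f=G(\zeta)h$ with $\|h\|\le1$, and put*

$$t(f)=\max_{\mathcal A\cap U_y}|f|+\lambda^{-1}\|h1_{U_y}\| .$$

*Up to negligible errors,*

$$|f(y')|\le P\,t(f)\quad\text{for }|y'-y|\le\beta^2,\qquad|f(y)-Hf(y)|\le\tau\,t(f).$$

*In particular, $J(y')\le P$ for $|y'-y|\le\beta^2$.*

*Proof.* Put $v=f-Hf$, $g=(h+\zeta Hf)/\lambda$ and $\nu=1+\zeta/\lambda$. Then $v$ vanishes on $\mathcal A$, and

$$(1-\nu W_0)v=\nu(W-W_0)v+Wg .$$

The operator on the left is block diagonal. By (T1), its blocks meeting $U_y$ have inverses of norm at most $P$.

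Take $\lceil\beta^3\rceil$ concentric balls $U_j\subset U_y$, whose radii and spacings exceed the ranges of $H$, $W$ and $W_0$. Lemma 2(c) gives

$$\|v1_{U_j}\|\le\tfrac13\|v1_{U_{j+1}}\|+P\,t(f).$$

Iteration gives $\|v1_{U_1}\|\le P\,t(f)$, which is the first bound. The row of $W_0$ at $y\in\mathcal B$ is zero, so the displayed equation also gives the second bound. The last claim follows from (T2) and duality. ∎

Fix $m_0$, and let

$$T=\{t:|t-r|\le\xi\log(10m_0)\}.$$

An *attachment* at $y$ consists of a unit vector $\mathbf e$ and a set $C^0=\{0,x_2,\dots,x_m\}$, connected by strong edges, with $m\le m_0$. Put $C_t=y+t\mathbf e+C^0$. We require that for all $t\in T$, all edges between $C_t$ and $\mathcal X$ are weak, except the edge from $x=y+t\mathbf e$ to $y$.

Attachments carry the measure $d\mathbf e\,dx_2\cdots dx_m/(m-1)!$. Let $\mathfrak a(y)\le C$ be their total measure. Constants may now depend on $m_0$. As in Section 3,

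$$r^2V^{-1}\,\mathbb E\sum_{y\in\mathcal B}\mathfrak a(y)=\sum_{m\le m_0}a_m(r)+o(1).\tag{13}$$

Let $G_t$ be the resolvent at $\zeta$ for the configuration $\mathcal X\cup C_t$. Put $\phi=m^{-1/2}1_{C_t}$ and $c=e^{-\beta t}\asymp\lambda$. For $y_0,y\in\Lambda$, define

$$\Gamma(y_0,y)=k^3+\lambda\max\{|G(\zeta)(a,a')|:a\in\mathcal A\cap U_{y_0},\ a'\in\mathcal A\cap U_y\}.$$

**Lemma 7.** *Let $y$ be typical, and fix an attachment at $y$. Then $G_t\phi=(\phi+\chi)/F(t)$, where $\chi\perp\phi$ and*

$$F=\frac cm-\zeta+O(\tau\lambda),\qquad F'=-\frac{\beta c}m+O(\tau\lambda),\tag{14}$$

$$\operatorname{Im}F=-\eta(1+\|\chi\|^2),\qquad\|\chi\|=\frac{c}{\lambda\sqrt m}\,J(y)+O(\tau).\tag{15}$$

*If moreover $y_0$ is typical, $y_0,y\in\Lambda$ and $U_{y_0}\cap U_y=\emptyset$, then*

$$\chi(y_0)=\frac{c}{\lambda\sqrt m}\,\tilde G(\zeta)(y_0,y)+O(\tau\Gamma),\tag{16}$$

$$\lambda\|G_t\delta_{y_0}\|\le J(y_0)+P\,\Gamma+\frac{\lambda|\chi(y_0)|}{|F|}\,(1+\|\chi\|).\tag{17}$$

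*Proof.* The new Laplacian is $(L\oplus L_C)+\nabla^*\nabla$. Here $L_C$ is the internal Laplacian of $C_t$, and $\nabla$ has a row $\sqrt{c_{x'y'}}\,(\delta_{x'}-\delta_{y'})^T$ for each $x'\in C_t$ and $y'\in\mathcal X$. Put

$$R=(L\oplus L_C-\zeta)^{-1}(1-\phi\phi^T),\qquad B=\nabla R\nabla^* .$$

The operator $R$ does not depend on $t$. It equals $G(\zeta)$ on $\mathcal X$, and has norm at most $\tau/\lambda$ on $C_t$.

Apart from the main row $(x,y)$, the weights $\sqrt{c_{x'y'}}$ sum to at most $\tau\sqrt\lambda$. Rows with $|y'-y|>\beta^2$ are negligible. Lemma 6 and (T3) therefore give

$$\|R\nabla^*\|\le P\lambda^{-1/2},\qquad\|B\|\le\tau .$$

The Schur and Woodbury formulas read

$$G_t=R-R\nabla^*(1+B)^{-1}\nabla R+F^{-1}(\phi+\chi)(\phi+\chi)^T,$$

$$\chi=-R\nabla^*(1+B)^{-1}\nabla\phi,\qquad F=\langle\nabla\phi,(1+B)^{-1}\nabla\phi\rangle-\zeta .$$

Keeping only the main row gives the formulas for $F$ and $\|\chi\|$. Differentiation in $t$ multiplies each row of $\nabla$ by a number of modulus at most $\beta/2$, which gives $F'$. The formula for $\operatorname{Im}F$ follows from $\operatorname{Im}\langle\phi,G_t\phi\rangle=\eta\|G_t\phi\|^2$.

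For the last part, apply Lemma 6 at $y$ to $G(\zeta)\delta_a$, with $a\in\mathcal A\cap U_{y_0}$. Then apply it at $y_0$ to $G(\zeta)\delta_{y'}$, with $|y'-y|\le\beta^2$. This gives

$$\lambda|G(\zeta)(y_0,y')|\le P\,\Gamma,\qquad\lambda G(\zeta)(y_0,y)=\tilde G(\zeta)(y_0,y)+O(\tau\Gamma).$$

Inserting these in the formulas for $\chi$ and $G_t$ proves Eqs. (16) and (17). ∎

## 6. The response is large at most points

Write $s_j(\cdot)$ for singular values in decreasing order. The first bound below is a form of Naboko's weak-type estimate [16]. We include the proof.

**Lemma 8.** *Let $Y$ be a matrix not depending on $E$, and put $\Phi_Y=\kappa Y^*G(\zeta)Y$. Then*

$$\mathbb E\,\#\{j:s_j(\Phi_Y)>t\}\le10\,\mathbb E\|Y\|_2^2/t .$$

*For $1\le j_0<j_1$, with probability at least $1-\epsilon$,*

$$\sum_{j_0<j\le j_1}s_j(\Phi_Y)\le C_\epsilon\,\mathbb E\|Y\|_2^2\,\log(2j_1/j_0).$$

*Also $\mathbb E\|\Phi_Y\|_1\le C\beta\,\mathbb E\|Y\|_2^2$.*

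*Proof.* Since $\operatorname{Im}\Phi_Y\ge0$,

$$(1-i\Phi_Y/t)^*(1-i\Phi_Y/t)\ge1+\Phi_Y^*\Phi_Y/t^2 .$$

Let $\mathcal N(t)$ be the count in the statement. As a function of $\zeta$ in the upper half-plane, $\log|\det(1-i\Phi_Y/t)|$ is harmonic and at least $\frac12\mathcal N(t)\log2$. At $\zeta=iv$ with $v\to\infty$, it is asymptotic to $\kappa\|Y\|_2^2/(tv)$. By the Poisson formula, its integral over a horizontal line is at most $\pi\kappa\|Y\|_2^2/t$. This proves the first bound.

Put $t_0=20\,\mathbb E\|Y\|_2^2/(\epsilon j_0)$. Then $\mathcal N(t_0)\le j_0$ with probability at least $1-\epsilon/2$. In that case the sum is at most $\int_0^{t_0}\min(\mathcal N(t),j_1)\,dt$, and Markov's inequality gives the second bound.

The third follows from the spectral theorem, since the average of $\kappa/|\lambda_j-\zeta|$ over $E$ is $O(\log(\kappa/\eta))=O(\beta)$. ∎

**Proposition 9.** *Given $m_0$ and $\epsilon>0$, there is $a>0$ such that, with $M=\beta^{3a}$, the set*

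$$\mathcal S=\{y\text{ typical}:\ \mathfrak a(y)\ge\epsilon,\ J(y)\le M\}$$

*satisfies $\mathbb E|\mathcal S|\le3\epsilon V$ for large $\beta$.*

*Proof.* We take $M\le\beta^{0.1}$. Constants may depend on $\epsilon$, but not on $a$. Let $\Lambda$ be any cube of side $\beta/k$, so that $k^3|\Lambda|=\beta^3$. Since $|\mathcal S\cap\Lambda|\le2|\Lambda|$, it suffices to show that

$$\mathbb P(|\mathcal S\cap\Lambda|\ge\epsilon|\Lambda|)<\epsilon .$$

Two applications of the resolvent identity give

$$\tilde G(\zeta)-\tilde G(z)=\frac{\zeta-z}\kappa\,Y^*Y+\frac{(\zeta-z)(\zeta-\bar z)}{\kappa^2}\,\Phi_Y .\tag{18}$$

Both coefficients have modulus at most $3$. By Lemmas 5 and 8, with probability tending to one, $\|\tilde G(\zeta)\|_2\le\beta^5$, even on the doubled cube.

*Step 1: an $\ell^1$ bound.* Call a pair $y_0,y\in\mathcal S\cap\Lambda$ *ordinary* if

$$U_{y_0}\cap U_y=\emptyset,\qquad\Gamma(y_0,y)\le\beta^{C_2}k^3,\qquad g:=|\tilde G(\zeta)(y_0,y)|\ge\beta^{-5}k^3 .$$

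Fix such a pair and an attachment at $y$. By Eq. (14), $|F|\ge\lambda/2$ at the ends of $T$, and $\operatorname{Re}F$ vanishes somewhere in $T$. There, by Eq. (15), $|F|\le C\eta M^2<\lambda g$. As $|F'|\le C\beta\lambda$, the set of $t$ with $\lambda g\le|F|\le2\lambda g$ has length at least $cg/\beta$. On this set, Eqs. (16) and (17) give

$$\lambda|\langle\phi,G_t\delta_{y_0}\rangle|=\frac{\lambda|\chi(y_0)|}{|F|}\ge c,\qquad\lambda\|G_t\delta_{y_0}\|\le CM .$$

In any configuration, and for any $y_0$, Bessel's inequality allows at most $CM^2$ strong clusters with these two properties. Each attached cluster determines its main edge. The Mecke formula, applied to the points of the cluster, therefore gives

$$\mathbb E\sum_{\rm ordinary}|\tilde G(\zeta)(y_0,y)|\le CM^2\beta|\Lambda| .$$

The other pairs contribute little when the bound $\beta^5$ above holds. Indeed, then $\sum_{y_0,y}(\Gamma-k^3)^2\le P$, with $P$ independent of $C_2$. For large $C_2$, at most $\beta^{-10}|\Lambda|^2$ pairs violate one of the first two conditions. By Cauchy–Schwarz they contribute at most $|\Lambda|$. The pairs violating the third condition contribute at most $4\beta^{-2}|\Lambda|$.

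*Step 2: choice of a realization.* Suppose that $\mathbb P(|\mathcal S\cap\Lambda|\ge\epsilon|\Lambda|)\ge\epsilon$. By Markov's inequality, this event contains a realization on which the bound of Step 1 holds with a larger constant. We can require the same of the finitely many bounds from Lemmas 5 and 8 used below.

Delete from $\mathcal S\cap\Lambda$ the points with the largest row sums. This leaves a set $\mathcal S'$ with $|\mathcal S'|\ge\epsilon|\Lambda|/2$. The restriction $\mathsf A$ of $\tilde G(\zeta)$ to $\mathcal S'$ has all absolute row sums at most $CM^2\beta$. It is symmetric, so $\|\mathsf A\|\le CM^2\beta$.

Let $\mathsf B$ be the restriction of $\tilde G(z)$. By Eq. (18),

$$\mathsf A-\mathsf B=\mathsf D_1+\mathsf D_2,\qquad\|\mathsf D_1\|_1\le C\beta^3,\qquad s_j(\mathsf D_2)\le3s_j(\Phi_Y).$$

*Step 3: the test kernel.* On $\mathcal S'$, define

$$\mathcal K(y,y')=k^3\,\frac{\cos s}{s^2}\,1\{\beta^{0.7}\le s\le\beta^{0.9}\},\qquad s=k|y-y'| .$$

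Its Fourier transform on $\mathbb R^3$, at wave number $kq$, is

$$\frac{4\pi}q\int_{\beta^{0.7}}^{\beta^{0.9}}\frac{\cos s\,\sin qs}s\,ds .$$

This is bounded uniformly in $q$ and $\beta$. For $q\ge\frac12$, use boundedness of the sine integral. For $q<\frac12$, use

$$|\mathrm{Si}((1+q)s)-\mathrm{Si}((1-q)s)|\le\log\frac{1+q}{1-q}.$$

Now smear each point uniformly over a cube of side $\beta$. On $\Omega$, this maps $\ell^2(\mathcal X)$ to $L^2$ with norm at most $\sqrt2$. It changes the kernel by a matrix with absolute row sums at most $Pk$. So $\|\mathcal K\|\le C$. Direct summation gives $\|\mathcal K\|_2^2\le\beta^3$.

We claim that

$$\operatorname{Re}\operatorname{tr}(\mathcal K\mathsf B)\ge c\beta^3\log\beta .\tag{19}$$

By Lemma 5(a), up to an error $O(\beta^3)$, the left side is the sum of $k^6\cos^2s/(4\pi\theta s^3)$ over the pairs in the support of $\mathcal K$.

Fix $\rho\in[\beta^{0.8},\beta^{0.9}]$, and divide $\Lambda$ into cubes of side about $\rho/(2k)$. By Cauchy–Schwarz, at least $c\epsilon^2|\Lambda|(\rho/k)^3$ pairs in $\mathcal S'$ have $s\le\rho$. By item 1 of $\Omega$, at most $C\epsilon'|\Lambda|(\rho/k)^3$ of them have $s\le\epsilon'\rho$ or $|\cos s|\le\epsilon'$. Fix $\epsilon'$ much smaller than $\epsilon^2$. Then the range $\epsilon'\rho<s\le\rho$ contributes at least $c\beta^3$. There are at least $c\log\beta$ disjoint ranges of this kind, which proves Eq. (19).

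*Step 4: the contradiction.* The bound on the row sums gives

$$|\operatorname{tr}(\mathcal K\mathsf A)|\le Ck^3\beta^{-1.4}M^2\beta|\Lambda|\le C\beta^3 .$$

Also $|\operatorname{tr}(\mathcal K\mathsf D_1)|\le C\beta^3$. For the remaining term we use

$$|\operatorname{tr}(\mathcal K\mathsf D_2)|\le\sum_js_j(\mathcal K)\,s_j(\mathsf D_2).$$

Put $j_0=\lfloor\beta^2/M^2\rfloor$ and $j_1=\lceil\beta^2\log^5\beta\rceil$, and split the sum into four ranges.

- For $j\le j_0$, the sum of the $s_j(\mathsf D_2)$ is at most
$$j_0\|\mathsf A\|+j_0^{1/2}\|\mathsf B\|_2+\|\mathsf D_1\|_1\le C\beta^3 .$$
- For $j_0<j\le3j_1$, Lemma 8 gives $C\beta^3(\log M+\log\log\beta)$.
- For $3j_1<j\le\beta^5$, note that $\Phi_Y-\Phi_{Y_2}$ has rank at most $2j_1$. So $s_j(\Phi_Y)\le s_{j-2j_1}(\Phi_{Y_2})$, and Lemma 8 applied to $Y_2$ gives $C\beta^3$.
- For $j>\beta^5$, we have $s_j(\mathcal K)\le\|\mathcal K\|_2/\sqrt j\le1/\beta$ and $\|\Phi_Y\|_1\le C\beta^4$. This gives $C\beta^3$.

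Comparison with Eq. (19) yields

$$c\log\beta\le C(3a\log\beta+\log\log\beta).$$

This is false for small $a$ and large $\beta$. ∎

## 7. Completion of the proofs

**Proof of Theorem 2 for $n\le2e^{\beta^2}$.** We may assume $K\ge2$. Divide the energies $e^{-\beta r}$, with $r_1+w\le r\le r_2-w$, into consecutive windows $[\lambda,\lambda+\kappa]$. Let $\eta=\eta(E)$ be the value belonging to the window of $E$. By Lemma 4, the values in adjacent windows have ratio $1+o(1)$.

For $C\in\mathcal C$, put

$$\varrho_C(E)=\frac1\pi\operatorname{Im}\langle\phi_C,G(E+i\eta)\phi_C\rangle=\sum_j|\langle\psi_j,\phi_C\rangle|^2\,\frac{\eta/\pi}{(E-\lambda_j)^2+\eta^2}.$$

Let $\mathcal F_C$ be the set of $E$ in the windows with

$$|E/\lambda_C-1|\le\tfrac34\beta^{-K},\qquad\pi\eta\,\varrho_C(E)\le\beta^{-5a}.$$

If $j$ is excluded from the primed sum, then $|E-\lambda_j|>\beta^a\eta$ for every $E\in\mathcal F_C$. For an excluded eigenvalue this is clear. For an excluded overlap it holds because otherwise $\pi\eta\varrho_C(E)\ge\frac12\beta^{-4a}$. Consequently,

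$$\int_{\mathcal F_C}\varrho_C\,dE\le{\sum_j}'|\langle\psi_j,\phi_C\rangle|^2+o(1).\tag{20}$$

We bound the left side from below by inserting clusters. Let $y$ be typical with $J(y)>M=\beta^{3a}$, and fix an attachment. By Eq. (15),

$$\eta\operatorname{Im}(1/F)\le(1+\|\chi\|^2)^{-1}\le C\beta^{-6a}.$$

Thus $E\in\mathcal F_{C_t}$ for all $t$ in the interval $T_E\subset T$ on which $|c/m-E|\le\frac12\beta^{-K}\lambda$.

Across $T_E$, the function $F$ stays in the lower half-plane, and its argument changes by $-\pi+o(1)$. By Eq. (14),

$$\frac{F'}F=-\beta-\frac{\beta E+O(\tau\lambda)}F .$$

Moreover $\int_Tdt/|F|\le C/\lambda$, because $\operatorname{Re}F'\le-c\beta\lambda$ and $|F|\ge\eta$. Integrating the imaginary part of $F'/F$ gives

$$\frac1\pi\int_{T_E}\operatorname{Im}\frac1F\,dt=\frac{1+o(1)}{\beta E}.$$

The Mecke formula now yields

$$\mathbb E\sum_{C\in\mathcal C}\int_{\mathcal F_C}\varrho_C\,dE\ge(1-o(1))\int\frac{dE}{\beta E}\;r^2\;\mathbb E_{\mathcal X}\!\!\sum_{y\ {\rm typical},\ J(y)>M}\!\!\mathfrak a(y).$$

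Compare the last sum with Eq. (13). A point of $\mathcal B$ is missing from it only if it is not typical, has $\mathfrak a(y)<\epsilon$, or lies in $\mathcal S$. Use Proposition 9 in each window, and note that $dE/(\beta E)=|dr|$. The right side is then at least

$$V\Big(\int_{r_1}^{r_2}\sum_{m\le m_0}a_m\,dr-C(m_0)\,\epsilon-o(1)\Big).$$

Choose $m_0$ large and then $\epsilon$ small. Together with Eq. (20), this proves Eq. (2). ∎

**Arbitrary volume.** Cut the torus into equal cubes of side $n_0\in[e^{\beta^2},2e^{\beta^2}]$, and close each cube into a torus. Let $L'$ be the direct sum of their Laplacians and $G'$ its resolvent. We use the values of $\sigma$ and $\eta$ belonging to the small tori.

*Theorem 2.* We have $\mathbb E\|L-L'\|_2^2\le CV/n_0$. Hence, for every $E$ in the windows,

$$\mathbb E\|G(E+i\eta)-G'(E+i\eta)\|_2^2\le CV\eta^{-4}/n_0 .$$

Here $\eta\ge e^{-C\beta}$, while $n_0\ge e^{\beta^2}$.

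Consider the clusters counted in the lower bound above, in all the small tori. By (L), all but an expected $o(V)$ of them belong to $\mathcal C$ for the large torus, with the same $\lambda_C$. Their modes are orthonormal. So the last display bounds $\mathbb E\sum_C|\varrho_C-\varrho'_C|^2$, where $\varrho'_C$ is computed from $G'$.

We proved the bound $C\beta^{-6a}$ where only $\beta^{-5a}$ is required. Hence passing from $G'$ to $G$ changes the lower bound by $o(V)$. Equation (20) holds in any volume, and Theorem 2 follows.

*Theorem 1.* On a small torus satisfying $\Omega$, conjugate by an exponential weight with Lipschitz constant $\lambda/P$. This shows that the entries of $G'(z)$ are negligible beyond distance $e^{C\beta}$.

Let $f$ be $e_p$, set to zero within $n_0^{1/2}$ of the faces and in the cubes where $\Omega$ fails. Then $\mathbb E\|f-e_p\|^2\le CVn_0^{-1/2}$. Also $G'(z)f$ is negligible near the faces, so $V^{-1}\mathbb E\|(L-L')G'(z)f\|^2$ is negligible. Therefore

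$$V^{-1}\,\mathbb E\,\big|\langle e_p,G(z)e_p\rangle-\langle f,G'(z)f\rangle\big|\le e^{C\beta}n_0^{-1/4}.$$

In each cube, replace $p$ by the nearest wave vector of the small torus. The relevant phase differences change by at most $e^{C\beta}/n_0$. Restoring the deleted points gives an error of the same order as above. The $L^1$ estimate of Section 4 now applies to each cube, and Theorem 1 follows. ∎

**Proof of Corollary 3.** Since $a_1>0$, the expected number of one-point clusters in $\mathcal C$ is at least $c_1V$. Apply Theorem 2 with $3K+1$ in place of $K$, and with $\epsilon\,\mathbb E|\mathcal C|\le c_1V/2$. The one-point clusters then contribute at least $c_1V/2$ to Eq. (2).

Discard such a cluster $C$ if another one, $C'$, lies within distance $2\beta^K$ and satisfies $|\lambda_{C'}/\lambda_C-1|\le3\beta^{-3K-1}$. Their two distinct attaching edges then have lengths within $O(\beta^{-3K-2})$ of each other. By the Mecke formula, the expected number discarded is $o(V)$.

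For each $j$, let $\mathcal Y_j$ be the set of retained points whose primed sum contains $j$. Let $u_j\le1$ be the squared norm of $\psi_j$ on $\mathcal Y_j$. Then $\mathbb E\sum_ju_j\ge c_1V/3$. So in expectation at least $c_1V/6$ indices have $u_j\ge c_1/6$.

The points of $\mathcal Y_j$ are more than $2\beta^K$ apart, and each carries squared amplitude at most $\beta^{-2a}$. A union of $\beta^a$ balls of radius $\beta^K$ therefore covers at most $\beta^{-a}$ of $u_j$. Take $c=c_1/7$. ∎
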